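\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Pj}{\mathcal{P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Kernel entropy estimation under long memory and infinite variance: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $f$ be the marginal density of a long memory linear process whose innovations are attracted to an $\alpha$-stable law, $0<\alpha<2$. Liu and Xu obtained a bias bound, a linear approximation and limit theorems for the kernel estimator of $\int_{\R}f^2(x)\,dx$. We give a short, self-contained proof of these results. Each observation is centered at its conditional density given the past, after which the singular part of the estimator is bounded by applying one orthogonality inequality twice. No assumption is added, and one of the four terms in the original error bound disappears.
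\end{abstract}

\section{Introduction}

Consider the linear process
\begin{equation}\label{X}
X_i=\sum_{\ell=0}^{\infty}a_\ell\,\varepsilon_{i-\ell},
\end{equation}
built from i.i.d.\ real random variables $\varepsilon_k$ in the domain of attraction of an $\alpha$-stable law, $0<\alpha<2$, and from coefficients with $a_0=1$ and $a_\ell\sim c_0\ell^{-\beta}$, $c_0>0$. We work in the long memory range $1<\alpha\beta<2$. The series is assumed to converge almost surely; this is automatic for $\beta>1$ and amounts to $\E\varepsilon_1=0$ for $\beta\le1$. If $X_1$ has a bounded density $f$, its quadratic R\'enyi entropy is $-\ln\int_{\R}f^2(x)\,dx$. A standard estimator of the integral is
\[
T_n(h_n)=\frac{2}{n(n-1)h_n}\sum_{1\le j<i\le n}K\Big(\frac{X_i-X_j}{h_n}\Big),\qquad n\ge2 .
\]
Here $0<h_n\to0$, and $K$ is an even bounded Borel function satisfying $\int_{\R}K(x)\,dx=1$ and $\int_{\R}x^2|K(x)|\,dx<\infty$. In particular $K\in L^1\cap L^2$.

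For independent data the estimator goes back to Hall and Marron \cite{HM}, and in \cite{GN}, Gin\'e and Nickl analysed it in a few lines by means of the Hoeffding decomposition. The known arguments for linear processes are much longer. In \cite{SSX}, Sang, Sang and Xu treated short memory. In \cite{LX}, Liu and Xu treated the process \eqref{X}. They expand the quadratic part of $T_n(h_n)$ in martingale projections, and then estimate expectations of products of four projections, integrated over two frequencies. This takes a case analysis on eight time indices, several auxiliary cutoffs and a determinant bound. In \cite{XX}, Xiong and Xu sharpened the short memory results, again through products of four projections. We know of no proof of the long memory approximation other than that of \cite{LX}.

In this paper we avoid those products. We write the point mass at $X_i$ as $d_i+f_i$, where $f_i$ is the conditional density of $X_i$ given the innovations up to time $i-m$, and $m$ is fixed. This splitting into a martingale-like part and a smooth part was used for kernel density estimators by Wu and Mielniczuk \cite{WM}. Our observation is that it should be made in \emph{both} arguments of the kernel. Every term containing an $f_i$ is then smooth, so the diagonal can be put back and the double sum factorizes into single sums. The remaining term pairs $d_i$ with $d_j$. We bound it by orthogonality in $i$, then replace $X_i$ by a deterministic integration variable using the boundedness of $f_i$, and then use orthogonality in $j$. For independent data $f_i=f$, and the argument reduces to the Hoeffding decomposition.

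As for notation, $\iota=\sqrt{-1}$, and $\widehat\mu(\lambda)=\int e^{\iota\lambda x}\mu(dx)$ for a finite signed measure $\mu$. Integrable functions are identified with the measures they define, and $\delta_x$ is the point mass at $x$. The characteristic functions of $X_1$ and $\varepsilon_1$ are $\phi$ and $\phi_\varepsilon$. For complex $Z$, $\Var Z=\E|Z-\E Z|^2$. Constants written $c$ may differ between occurrences and never depend on $n$, $h_n$, $\lambda$ or the summation indices.

Section 2 states the two theorems and compares them with those of \cite{LX}. Section 3 proves them.

\section{Main Results}

Put $\kappa=\alpha\beta\in(1,2)$, and let $L$ have the stable law $S_\kappa(1,1,0)$, so that
\[
\E e^{\iota\lambda L}=\exp\big\{-|\lambda|^{\kappa}\big(1-\iota\operatorname{sign}(\lambda)\tan(\pi\kappa/2)\big)\big\}.
\]
We use two of the three assumptions of \cite{LX}.
\begin{enumerate}
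\item[({\bf A1})] For some $\tau>0$, $|\phi_\varepsilon(\lambda)|\le c/(1+|\lambda|^{\tau})$ on $\R$.
\item[({\bf A2})] As $x\to\infty$, $x^\alpha\,\mathbb{P}(\varepsilon_1>x)\to c_+$ and $x^\alpha\,\mathbb{P}(\varepsilon_1\le-x)\to c_-$, where $0<c_++c_-<\infty$.
\end{enumerate}
Under ({\bf A1}), a linear combination of innovations with at least $4/\tau$ nonzero coefficients has a characteristic function of order $O(|\lambda|^{-4})$, and hence a bounded continuous density. This applies to $X_1$, and $f$ will denote the continuous version of its density.

\begin{theorem}\label{thm1}
Suppose {\rm({\bf A1})} holds. Let $\eta\in(0,\alpha-\frac1\beta)$, $\gamma=(\alpha-\eta)\beta-1$ and $Y_i=2\big(f(X_i)-\int_{\R}f^2(x)\,dx\big)$. Then
\begin{equation}\label{bias}
\Big|\E T_n(h_n)-\int_{\R}f^2(x)\,dx\Big|\le c\,\big(n^{-\gamma}+h_n^2\big)
\end{equation}
and
\begin{equation}\label{lin}
\E\Big|T_n(h_n)-\E T_n(h_n)-\frac1n\sum_{i=1}^nY_i\Big|
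\le c\,\Big(n^{-\gamma}+\frac1{\sqrt{n^2h_n}}+h_n^2\,n^{-\gamma/2}\Big).
\end{equation}
\end{theorem}

To describe the limit law, let $f_\infty(x)=\E f(X_1+x)$ and
\[
\sigma_\kappa=\Big(\frac{\Gamma(2-\kappa)\,|\cos(\pi\kappa/2)|}{\kappa-1}\Big)^{1/\kappa},\qquad
c_f=\frac{2c_0^{1/\beta}\sigma_\kappa}{\beta}\int_0^\infty\frac{f_\infty(x)-f_\infty(0)}{x^{1+1/\beta}}\,dx .
\]

\begin{theorem}\label{thm2}
Suppose {\rm({\bf A1})} and {\rm({\bf A2})} hold, and $nh_n\to\infty$.
\begin{enumerate}
\item[(1)] If $\beta<1$ and $n^{\frac{(\kappa-1)(2-\alpha)}{4\alpha}+\frac{\eta\beta}4}h_n\to0$ for some $\eta\in\big(0,\frac{(\kappa-1)(\alpha-1)}{\kappa}\big)$, then
\[
n^{\beta-\frac1\alpha}\big[T_n(h_n)-\E T_n(h_n)\big]\longrightarrow0\quad\text{in probability}.
\]
\item[(2)] If $n^{\frac{(\kappa-1)(2-\kappa)}{4\kappa}+\frac{\eta\beta}4}h_n\to0$ for some $\eta\in\big(0,\frac{(\kappa-1)^2}{\kappa\beta}\big)$, then
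\[
n^{1-\frac1\kappa}\big[T_n(h_n)-\E T_n(h_n)\big]\longrightarrow(c_++c_-)^{1/\kappa}c_f\,L\quad\text{in distribution}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Theorem \ref{thm1} is Theorem 2.1 of \cite{LX}, except that the bound there has the additional term $(n^3h_n^2)^{-1/2}$ in \eqref{lin}. Its proof is the contribution of this paper.
\end{remark}

\begin{remark}
Theorem \ref{thm2} covers the three cases of Theorem 2.2 of \cite{LX}.

(i) In case (1) the limit is written in \cite{LX} as $\tilde cZ$, with $Z$ stable. The constant $\tilde c$ contains the factor $\int_{\R}f\,df$, which is zero. So the assertion is our part (1).

(ii) In cases (2) and (3) the limit is written as $c_+^{1/\kappa}c_f^+L^++c_-^{1/\kappa}c_f^-L^-$, where $L^\pm$ are independent copies of $L$ and $c_f^\pm$ is formed from $f_\infty(\pm x)$. As $f_\infty$ is even, this is the law in our part (2), subject to one correction: the formula for $c_f^\pm$ in \cite{LX} has $\sigma_\kappa^{-1}$ where it should have $\sigma_\kappa$. The value above comes from \eqref{clt} below, and agrees with the scale in \cite[Theorem 1.2]{LXX}.

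(iii) We need neither the smoothness assumption ({\bf A3}) of \cite{LX} nor $c_+=c_-$, and part (2) includes $\alpha=1$ and $\beta\le1$. For the sums $\sum Y_i$, such extensions were already obtained by Liu, Xiong and Xu \cite{LXX}.
\end{remark}

\begin{remark}
In \cite{LX} the limit laws are deduced from the linear approximation by quoting limit theorems for $\sum Y_i$ from \cite{KS,S,H}. The same deduction works here. We include a direct argument so that only the classical limit theorem for i.i.d.\ sums has to be quoted. Its ideas are not new: the reduction to an i.i.d.\ sum follows Surgailis \cite{S}, and its Step 1 is a condensed form of \cite[Proposition 3.1]{LXX}.
\end{remark}

\section{Proofs}

We start with two standard variance inequalities. Let $\F_i=\sigma(\varepsilon_k:k\le i)$ and $\Pj_kZ=\E[Z|\F_k]-\E[Z|\F_{k-1}]$. In both lemmas, $Z_i$ is square integrable and $\F_i$-measurable for each $i$.

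\begin{lemma}\label{lem1}
For every integer $m\ge1$,
\[
\E\Big|\sum_{i=1}^n\big(Z_i-\E[Z_i|\F_{i-m}]\big)\Big|^2\le2m\sum_{i=1}^n\E|Z_i|^2 .
\]
\end{lemma}

\begin{proof}
The $i$th and $j$th summands are orthogonal if $|i-j|\ge m$. Otherwise their inner product has modulus at most $\frac12(\E|Z_i|^2+\E|Z_j|^2)$.
\end{proof}

\begin{lemma}\label{lem2}
Let $0<s<1$. If $\E|\Pj_{i-\ell}Z_i|^2\le A(1+\ell)^{-1-s}$ for all $i$ and all $\ell\ge0$, then $\Var\big(\frac1n\sum_{i=1}^nZ_i\big)\le cAn^{-s}$, with $c$ depending only on $s$.
\end{lemma}

\begin{proof}
The $\sigma$-field $\bigcap_k\F_k$ is trivial, so $Z_i-\E Z_i=\sum_{\ell\ge0}\Pj_{i-\ell}Z_i$ in $L^2$. Distinct projections are orthogonal. Hence $\Var Z_i\le cA$ and, for $k\ge1$,
\[
|\Cov(Z_{i+k},Z_i)|\le A\sum_{\ell\ge1}\big(\ell(\ell+k)\big)^{-\frac{1+s}2}
\le A\int_0^\infty\big(x(x+k)\big)^{-\frac{1+s}2}dx=cAk^{-s}.
\]
Summing the covariances proves the claim.
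\end{proof}

We apply Lemma \ref{lem2} to complex exponentials, which is the elementary part of the computation in \cite[Lemma 4.2]{LX}. Let $\eta$ and $\gamma$ be as in Theorem \ref{thm1}, and put $p=\alpha-\eta$. Then $0<\gamma<1$. Also $\E|\varepsilon_1|^p<\infty$, because a law attracted to an $\alpha$-stable law has all moments of order less than $\alpha$ \cite[Theorem 2.6.4]{IL}. Since $|e^{\iota x}-1|^2\le4|x|^p$, the centered variables $\Delta_{i,\ell}(\lambda)=e^{\iota\lambda a_\ell\varepsilon_{i-\ell}}-\phi_\varepsilon(a_\ell\lambda)$ satisfy
\begin{equation}\label{one}
\E|\Delta_{i,\ell}(\lambda)|^2\le\E|e^{\iota\lambda a_\ell\varepsilon_1}-1|^2\le c\,|\lambda|^p(1+\ell)^{-1-\gamma}.
\end{equation}
Write $X_{i,r}=\sum_{\ell\ge r}a_\ell\varepsilon_{i-\ell}$, so that $X_{i,0}=X_i$. By independence,
\begin{equation}\label{proj}
\Pj_{i-\ell}\,e^{\iota\lambda X_{i,r}}=\Delta_{i,\ell}(\lambda)\,e^{\iota\lambda X_{i,\ell+1}}\prod_{r\le k<\ell}\phi_\varepsilon(a_k\lambda)\qquad(\ell\ge r),
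\end{equation}
and the projection is zero for $\ell<r$. Lemma \ref{lem2} therefore gives, for every $r\ge0$,
\begin{equation}\label{ecf}
\Var\Big(\frac1n\sum_{i=1}^ne^{\iota\lambda X_{i,r}}\Big)\le c\,|\lambda|^p\,n^{-\gamma}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm1}]
Write $h=h_n$ and $K_h(x)=h^{-1}K(x/h)$. The indices $i,j$ range over $\{1,\dots,n\}$.

\medskip\noindent{\bf Step 1.} \emph{The decomposition.}
By ({\bf A1}), fix $m$ such that $\sum_{\ell<m}a_\ell\varepsilon_{i-\ell}$ has a bounded density $g$ with
\begin{equation}\label{decay}
|\phi(\lambda)|\le|\widehat g(\lambda)|\le c\,(1+|\lambda|)^{-4}.
\end{equation}
The conditional density of $X_i$ given $\F_{i-m}$ is $f_i=g(\cdot-X_{i,m})$. Introduce the random signed measures
\[
d_i=\delta_{X_i}-f_i,\qquad u=\frac1n\sum_i\delta_{X_i}-f,\qquad v=\frac1n\sum_if_i-f,
\]
and the symmetric bilinear form $\langle\mu,\nu\rangle=\iint K_h(x-y)\,\mu(dx)\,\nu(dy)$. Then
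\[
K_h(X_i-X_j)=\langle d_i,d_j\rangle+b_{ij},\qquad
b_{ij}=\langle\delta_{X_i},f_j\rangle+\langle f_i,\delta_{X_j}\rangle-\langle f_i,f_j\rangle .
\]
Averaging $b_{ij}$ over all pairs, diagonal included, gives
\[
\frac1{n^2}\sum_{i,j}b_{ij}=2\langle f+u,f+v\rangle-\langle f+v,f+v\rangle
=\langle f,f\rangle+2\langle u,f\rangle+\langle2u-v,v\rangle .
\]
Consequently
\begin{equation}\label{dec}
T_n(h)=\langle f,f\rangle+2\langle u,f\rangle+\langle2u-v,v\rangle+\frac{2M_n+R_n}{n(n-1)},
\end{equation}
where
\[
M_n=\sum_{i-j\ge m}\langle d_i,d_j\rangle,\qquad
R_n=\sum_{0<|i-j|<m}K_h(X_i-X_j)-\sum_{|i-j|<m}b_{ij}+\frac1n\sum_{i,j}b_{ij}.
\]

\medskip\noindent{\bf Step 2.} \emph{The term $M_n$.}
The bounded random function
\[
G_i(x)=\sum_{j\le i-m}\langle\delta_x,d_j\rangle
=\sum_{j\le i-m}\Big(K_h(x-X_j)-\E\big[K_h(x-X_j)\big|\F_{j-m}\big]\Big)
\]
is $\F_{i-m}$-measurable. Hence $\E[G_i(X_i)|\F_{i-m}]=\int_{\R}G_i(x)f_i(x)\,dx$ and
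\[
M_n=\sum_i\Big(G_i(X_i)-\E\big[G_i(X_i)\big|\F_{i-m}\big]\Big).
\]
In particular $\E M_n=0$. Apply Lemma \ref{lem1} to this sum, condition on $\F_{i-m}$, use $f_i\le\|g\|_\infty$, and then apply Lemma \ref{lem1} to $G_i(x)$ for each fixed $x$:
\begin{align}
\E M_n^2&\le2m\sum_i\E\int_{\R}G_i(x)^2f_i(x)\,dx
\le2m\|g\|_\infty\sum_i\int_{\R}\E\,G_i(x)^2\,dx\notag\\
&\le4m^2\|g\|_\infty\sum_{i,j}\E\int_{\R}K_h(x-X_j)^2\,dx
=4m^2\|g\|_\infty\|K\|_2^2\,\frac{n^2}{h}.\label{M}
\end{align}

\medskip\noindent{\bf Step 3.} \emph{The term $R_n$.}
Let $1\le k<m$. For $\ell\ge k$, the coefficient of $\varepsilon_{i-\ell}$ in $X_i-X_{i-k}$ is $a_\ell-a_{\ell-k}$. Infinitely many of these are nonzero, because a sequence with $a_\ell\sim c_0\ell^{-\beta}$ is not eventually periodic. By ({\bf A1}), $X_i-X_{i-k}$ has a bounded density, which does not depend on $i$. Thus $\E|K_h(X_i-X_{i-k})|\le c\|K\|_1$. Since also $|b_{ij}|\le3\|K\|_1\|g\|_\infty$, we get
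\begin{equation}\label{R}
\E|R_n|\le c\,n .
\end{equation}

\medskip\noindent{\bf Step 4.} \emph{The smooth terms.}
If $\widehat\nu$ is integrable, Fourier inversion for $\nu$ and Fubini's theorem give
\[
\langle\mu,\nu\rangle=\frac1{2\pi}\int_{\R}\widehat K(h\lambda)\,\overline{\widehat\mu(\lambda)}\,\widehat\nu(\lambda)\,d\lambda .
\]
For $\nu=f$, the same integral with $1$ in place of $\widehat K(h\lambda)$ equals $\int f\,d\mu$; note that $2\int f\,du=\frac1n\sum_iY_i$. The assumptions on $K$ give $|\widehat K|\le c$ and $|\widehat K(h\lambda)-1|\le ch^2\lambda^2$. As $\widehat f_i(\lambda)=\widehat g(\lambda)e^{\iota\lambda X_{i,m}}$ has mean $\phi(\lambda)$, the cases $r=0$ and $r=m$ of \eqref{ecf} yield
\[
\E|\widehat u(\lambda)|^2\le c\,|\lambda|^pn^{-\gamma},\qquad
\E|\widehat v(\lambda)|^2\le c\,|\widehat g(\lambda)|^2|\lambda|^pn^{-\gamma}.
\]
By the Cauchy--Schwarz inequality, \eqref{decay} and $p<2$,
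\begin{align}
\Big|\langle f,f\rangle-\int_{\R}f^2(x)\,dx\Big|&\le c\,h^2\int_{\R}\lambda^2|\phi(\lambda)|^2\,d\lambda\le c\,h^2,\label{s1}\\
\E\Big|2\langle u,f\rangle-\frac1n\sum_iY_i\Big|&\le c\,h^2n^{-\gamma/2}\int_{\R}|\lambda|^{2+p/2}|\phi(\lambda)|\,d\lambda\le c\,h^2n^{-\gamma/2},\label{s2}\\
\E|\langle2u-v,v\rangle|&\le c\,n^{-\gamma}\int_{\R}|\lambda|^p|\widehat g(\lambda)|\,d\lambda\le c\,n^{-\gamma}.\label{s3}
\end{align}

Now return to \eqref{dec}. Both $\langle u,f\rangle$ and $M_n$ have mean zero, and $n^{-1}\le n^{-\gamma}$. So \eqref{bias} follows from \eqref{R}, \eqref{s1} and \eqref{s3}. After subtracting the mean from \eqref{dec}, we obtain \eqref{lin} from \eqref{M}, \eqref{R}, \eqref{s2} and \eqref{s3}.
\end{proof}

It remains to find the limit law of the linear term.

\begin{proof}[Proof of Theorem \ref{thm2}]
Put $\rho=1-1/\kappa$, so that $\rho<\min(\frac12,\kappa-1)$. Steps 1--3 do not involve the bandwidth. In them we fix any $\eta>0$ so small that $\gamma=\kappa-1-\eta\beta>\rho$. From $f(x)=\frac1{2\pi}\int_{\R}\overline{\phi(\lambda)}e^{\iota\lambda x}d\lambda$ we get
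\[
\psi(x):=f_\infty(0)-f_\infty(x)=\frac1{2\pi}\int_{\R}|\phi(\lambda)|^2(1-e^{\iota\lambda x})\,d\lambda
=\frac1{2\pi}\int_{\R}|\phi(\lambda)|^2(1-\cos\lambda x)\,d\lambda .
\]
This function is even, continuous and positive for $x\ne0$, and $\psi(x)\le c\min(1,x^2)\le c|x|^p$. In particular
\begin{equation}\label{psi}
\E\psi(a_\ell\varepsilon_1)\le c\,(1+\ell)^{-1-\gamma}.
\end{equation}

\medskip\noindent{\bf Step 1.} \emph{Comparison with an additive process.}
Let $V_i=\sum_{\ell\ge0}\psi(a_\ell\varepsilon_{i-\ell})$. The terms are independent, nonnegative and uniformly bounded, and their means are summable, so the series converges in $L^2$. By \eqref{proj},
\[
\Pj_{i-\ell}\big(f(X_i)+V_i\big)=\frac1{2\pi}\int_{\R}\overline{\phi(\lambda)}\,\Delta_{i,\ell}(\lambda)\,D_{i,\ell}(\lambda)\,d\lambda,
\]
where $D_{i,\ell}(\lambda)=e^{\iota\lambda X_{i,\ell+1}}\prod_{k<\ell}\phi_\varepsilon(a_k\lambda)-\phi(\lambda)$. Splitting the second moment into squared mean and variance, and using \eqref{proj} and \eqref{one}, we find
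\[
\E|D_{i,\ell}(\lambda)|^2\le|1-\phi_\varepsilon(a_\ell\lambda)|^2+\Var\big(e^{\iota\lambda X_{i,\ell+1}}\big)
\le\sum_{k\ge\ell}\E|e^{\iota\lambda a_k\varepsilon_1}-1|^2\le c\,|\lambda|^p(1+\ell)^{-\gamma}.
\]
The factors $\Delta_{i,\ell}$ and $D_{i,\ell}$ are independent. Minkowski's inequality, \eqref{one} and \eqref{decay} thus give
\[
\E\big|\Pj_{i-\ell}\big(f(X_i)+V_i\big)\big|^2\le c\,(1+\ell)^{-1-2\gamma}.
\]
Lemma \ref{lem2}, applied with $2\rho<s<\min(1,2\gamma)$, shows that
\begin{equation}\label{red1}
\Var\Big(\frac1n\sum_{i=1}^n\big(f(X_i)+V_i\big)\Big)=o(n^{-2\rho}).
\end{equation}

\medskip\noindent{\bf Step 2.} \emph{Passage to an i.i.d.\ sum.}
Let $\Psi(x)=\sum_{\ell\ge0}\psi(a_\ell x)$. Then $\Psi$ is even, $0\le\Psi(x)\le c|x|^p$ and $\E\Psi(\varepsilon_i)=\E V_i$. For each $\ell$, at most $2\min(\ell,n)$ terms survive cancellation in $\sum_{i=1}^n\psi(a_\ell\varepsilon_{i-\ell})-\sum_{i=1}^n\psi(a_\ell\varepsilon_i)$. By \eqref{psi},
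\[
\E\Big|\frac1n\sum_{i=1}^n\big(V_i-\Psi(\varepsilon_i)\big)\Big|\le\frac cn\sum_{\ell\ge1}\min(\ell,n)\,\ell^{-1-\gamma}\le c\,n^{-\gamma}=o(n^{-\rho}).
\]
Together with \eqref{red1}, this gives
\begin{equation}\label{red2}
\E\Big|\frac1n\sum_{i=1}^nY_i+\frac2n\sum_{i=1}^n\big(\Psi(\varepsilon_i)-\E\Psi(\varepsilon_i)\big)\Big|=o(n^{-\rho}).
\end{equation}

\medskip\noindent{\bf Step 3.} \emph{The stable limit.}
As $x\to\infty$,
\[
x^{-1/\beta}\Psi(x)=\int_0^\infty\psi\big(x\,a_{\lfloor tx^{1/\beta}\rfloor}\big)\,dt\longrightarrow
B:=\int_0^\infty\psi(c_0t^{-\beta})\,dt=\frac{c_0^{1/\beta}}\beta\int_0^\infty\frac{\psi(y)}{y^{1+1/\beta}}\,dy .
\]
Dominated convergence applies because the integrand is at most $c\min(1,t^{-2\beta})$ and $2\beta>1$. We have $0<B<\infty$, and $\Psi$ is even and locally bounded. So ({\bf A2}) yields
\[
\mathbb{P}\big(\Psi(\varepsilon_1)>y\big)\sim(c_++c_-)B^\kappa y^{-\kappa},\qquad y\to\infty .
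\]
The classical stable limit theorem states that if $\zeta_i\ge0$ are i.i.d.\ and $\mathbb{P}(\zeta_1>y)\sim Ay^{-\kappa}$, with $A>0$ and $1<\kappa<2$, then
\begin{equation}\label{clt}
n^{-1/\kappa}\sum_{i=1}^n(\zeta_i-\E\zeta_i)\longrightarrow A^{1/\kappa}\sigma_\kappa L\quad\text{in distribution}.
\end{equation}
See \cite[Section XVII.5]{F}; the scale corresponds to the tail $\mathbb{P}(\sigma_\kappa L>y)\sim y^{-\kappa}$ given in \cite[Property 1.2.15]{ST}. Since $c_f=-2B\sigma_\kappa$, we conclude from \eqref{red2} that
\begin{equation}\label{Ylim}
n^{\rho}\cdot\frac1n\sum_{i=1}^nY_i\longrightarrow(c_++c_-)^{1/\kappa}c_f\,L\quad\text{in distribution}.
\end{equation}

\medskip\noindent{\bf Step 4.} \emph{Return to the estimator.}
Now let $\eta$ be the number in the statement, and $\gamma=\kappa-1-\eta\beta$. Let $0<\theta<\frac12$. Because $nh_n\to\infty$, the right side of \eqref{lin} is $o(n^{-\theta})$ whenever
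\[
\gamma>\theta\qquad\text{and}\qquad n^{\theta/2-\gamma/4}h_n\to0 .
\]
For $\theta=\rho$ these are exactly the conditions on $\eta$ and $h_n$ in part (2), which therefore follows from \eqref{Ylim}. For $\beta<1$ and $\theta=\beta-\frac1\alpha=\beta\rho$ they are the conditions in part (1). In that case $\theta<\rho$, so \eqref{Ylim} shows that $n^{\theta-1}\sum_{i=1}^nY_i\to0$ in probability. This proves part (1).
\end{proof}

\end{document}
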